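\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{\textbf{\Large Minimum Entropy Submodular Optimization: a Tight Greedy Bound (and a Query-Optimal Approximation Scheme)}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of finding a minimum entropy base of a polymatroid on $m$ elements. Bonchi\c{s} and Istrate bounded the error of the greedy algorithm for this problem in terms of an instance-dependent coefficient. We replace their bound by a tight one that has no such coefficient. In particular, on every polymatroid the greedy algorithm is within $\log_2 e$ bits of the optimum, and also within a factor of two.

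We then go beyond the greedy algorithm. We give a multiplicative polynomial time approximation scheme, which appears to be new even for Minimum Entropy Set Cover, and we show that its cost is optimal. For an explicit sequence $2=\rho_0>\rho_1>\cdots$ with limit $1$, every ratio strictly between $\rho_q$ and $\rho_{q-1}$ has query complexity $\Theta(m^{q+1})$. The exponent for ratio $1+\epsilon$ is therefore $\epsilon e^{1/\epsilon-1}+O(1)$.

As applications we determine the additive approximability of the Minimum Entropy Spanning Tree problem, and we approximate the worst-case fairness of concave games relative to any positive baseline.
\end{abstract}

\section{Introduction}

Many covering problems ask us to divide a fixed total among several participants, subject to a submodular upper bound on the share of each group. Examples include assigning elements to sets that contain them, orienting the edges of a graph, and sharing costs in a concave game \cite{edmonds,shapley}. In such problems it is natural to ask how much of the theory of set cover depends on submodularity alone. For minimum cost covers, Wolsey \cite{wolsey} showed that the guarantee of the GREEDY algorithm needs nothing more.

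Our objective is the \emph{entropy} of the division. Halperin and Karp \cite{hk} introduced it for set cover and proved that GREEDY has constant additive error. Cardinal, Fiorini and Joret \cite{cfj} lowered the error to one nat ($\log_2 e$ bits) and proved that any smaller constant is NP-hard to achieve; see also \cite{orient,survey}. Bonchi\c{s} and Istrate \cite{bi} posed the problem for an arbitrary integer polymatroid of rank $N$. Their main theorem, written in nats, bounds the entropy of the greedy solution $y$ by
\begin{equation}\label{old}
\Ent(y)\le \frac1\alpha\,(\OPT+1)+\Big(1-\frac1\alpha\Big)\ln N ,
\end{equation}
where $\alpha\ge1$ is a covering coefficient of the instance. They showed that $\alpha=1$ for set cover, and treated spanning trees with a multi-level flow variant of $\alpha$. We know of no better result for general polymatroids. When $\alpha>1$ the error in (\ref{old}) grows with $N$, and we will see that $\alpha$ can be arbitrarily large.

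In this paper we determine both the additive and the multiplicative approximability of the problem. Our first result (Theorem~\ref{main}) is a tight bound on the greedy solution which implies, for every polymatroid,
\[
\Ent(y)\le \OPT+1-\tfrac12e^{-\OPT}\qquad\text{and}\qquad \Ent(y)\le 2\cdot\OPT .
\]
The additive constant cannot be lowered by any efficient algorithm, but the factor $2$ can. Enumerating the first $q$ choices of GREEDY achieves the ratio
\begin{equation}\label{rho}
\rho_q=1+\max_{k\in\{2,3,\ldots\}}\ \frac{k(k-1)\ln\frac{k}{k-1}}{(q+k)\ln(q+k)} .
\end{equation}
The first values are $\rho_0=2$, $\rho_1\approx1.439$, $\rho_2\approx1.329$, $\rho_3\approx1.284$, and the limit is $1$. The problem thus has a polynomial time approximation scheme; to our knowledge none was known even for set cover. Moreover the numbers $\rho_q$ are thresholds for \emph{all} algorithms: to achieve a ratio $\rho\in(\rho_q,\rho_{q-1})$ on $m$ elements, $\Theta(m^{q+1})$ function evaluations are necessary and sufficient (Theorem~\ref{stairs}).

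Two ideas are borrowed. The first comes from minimum entropy coupling. There Compton \cite{compton} derived a recursion equivalent to the hypothesis of our Proposition~\ref{numeric}, showed that it costs at most one nat, and computed the geometric example that makes this tight. The formulation through the sums $\sum_j\min(x_j,t)$ is from Compton et al.\ \cite{ckqgk}. It is also used by Wang \cite{wang}, who gives approximation schemes for couplings. We show that the same recursion holds in every polymatroid, and we prove a sharper estimate for it, which is what yields the exact ratios (\ref{rho}). The second idea is due to Nemhauser and Wolsey \cite{nw}, who proved that partial enumeration followed by greedy choices makes optimal use of function evaluations in cardinality-constrained submodular maximization. Our algorithm and our hard instances follow their approach.

The paper is organized as follows. Section 2 defines the problem and the algorithm. Section 3 develops the inequality on which all our upper bounds rest. Section 4 contains the bound for GREEDY, and Section 5 extends it to an approximation scheme. Section 6 proves the matching lower bounds. Section 7 treats set cover, orientations and spanning trees, and answers a question of \cite{bi} about the last of these. Section 8 concerns fairness in cooperative games.

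\section{Preliminaries}

Let $U=[m]=\{1,\ldots,m\}$. A set function $f$ on $U$ is \emph{polymatroidal} if it is monotone and submodular and $f(\emptyset)=0$. We write $f(j\mid W)=f(W\cup\{j\})-f(W)$, and $x(S)=\sum_{j\in S}x_j$ for a vector $x$. Entropies are in nats, and $\eta(t)=-t\ln t$ with $\eta(0)=0$.

\begin{definition}{\bf [MIN-ENTROPY SUBMODULAR SET COVER] (MESSC) \cite{bi}:}
\begin{enumerate}
\item {[GIVEN:]} An integer-valued polymatroidal function $f$ on $U$, with $N=f(U)>0$.
\item {[SOLUTIONS:]} The \emph{covers} of $f$: nonnegative integer vectors $x$ such that $x(U)=N$ and $x(S)\le f(S)$ for all $S\subseteq U$.
\item {[OBJECTIVE:]} Minimize $\Ent(x)=\sum_j\eta(x_j/N)$. The minimum is denoted by $\OPT$.
\end{enumerate}
\end{definition}

Algorithms access $f$ by \emph{queries}, each of which returns one value $f(S)$. An algorithm has \emph{ratio} $\rho$ if on every instance it returns a cover of entropy at most $\rho\cdot\OPT$. It has \emph{additive error} $c$ if the entropy is at most $\OPT+c$. A randomized algorithm must do this with probability at least $2/3$. Queries are counted in the worst case. Constants in asymptotic notation may depend on the desired accuracy, but not on $N$.

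Dropping integrality gives the \emph{fractional covers}. Every ordering $j_1,\ldots,j_m$ of $U$ defines a \emph{permutation vector} $v$, by $v_{j_r}=f(j_r\mid\{j_1,\ldots,j_{r-1}\})$. Every permutation vector is a cover \cite{edmonds,shapley}. We need the following standard fact.

\begin{lemma}\label{sort}
Let $x$ be a fractional cover, with $U$ numbered so that $x_1\ge\cdots\ge x_m$. Let $v$ be the permutation vector of this ordering. Then $\Ent(v)\le\Ent(x)$, with equality only if $v=x$. In particular, if $x$ is an optimal cover then $x=v$.
\end{lemma}
\begin{proof}
Scale so that $N=1$, and let $[s]$ be the support of $x$. We have $v([j])=f([j])\ge x([j])$ for all $j$, so $v$ vanishes outside $[s]$. Then
\[
\Ent(v)\le\sum_{j\le s}v_j\ln(1/x_j)\le\sum_{j\le s}x_j\ln(1/x_j).
\]
The first step is Gibbs' inequality, which is strict unless $v=x$. The second is summation by parts, since $\ln(1/x_j)$ is nondecreasing in $j$.
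\end{proof}

\subsection{The Greedy Algorithm.}

We let the algorithm start from a \emph{seed}, a sequence of distinct elements of $U$. The algorithm of \cite{bi}, which we call simply GREEDY, has the empty seed. Ties are broken arbitrarily.

\begin{center}
\fbox{\begin{minipage}{0.85\textwidth}
{\bf GREEDY$(s_1,\ldots,s_q)$:}\\[3pt]
$W:=\emptyset$; $y:=0$;\\
For $a=1,\ldots,q$: \ $y_{s_a}:=f(s_a\mid W)$; \ $W:=W\cup\{s_a\}$;\\
While $f(W)<f(U)$:\\
\hspace*{2em} pick $i\notin W$ with $f(i\mid W)$ largest;\\
\hspace*{2em} $y_i:=f(i\mid W)$; \ $W:=W\cup\{i\}$;\\
{\bf OUTPUT:} $y$.
\end{minipage}}
\end{center}

A run makes $O(m^2)$ queries and returns a permutation vector. We use the following notation for the while loop:
\begin{itemize}
\item $i_1,\ldots,i_l$ are the elements it picks, $W_0$ is the set of seed elements, and $W_r=W_0\cup\{i_1,\ldots,i_r\}$.
\item $\Delta_r=f(i_r\mid W_{r-1})$ is the $r$'th \emph{increment}. By submodularity $\Delta_1\ge\cdots\ge\Delta_l>0$.
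\item $R_r=f(U)-f(W_{r-1})=\Delta_r+\cdots+\Delta_l$ is the \emph{residual} before step $r$, and $R_{l+1}=0$.
\end{itemize}

\section{A Residual Inequality and a Sequence of Coefficients.}

The coefficient $\alpha$ arises from distributing each coordinate of an optimal cover among the greedy steps. We avoid this distribution by bounding only the total that remains to be covered.

\begin{lemma}\label{residual}
For every fractional cover $x$ and every $W\subseteq U$,
\[
f(U)-f(W)\le\sum_{j\notin W}\min\{x_j,\ f(j\mid W)\}.
\]
\end{lemma}
\begin{proof}
Let $A=\{j\notin W: f(j\mid W)<x_j\}$. Submodularity gives
\[
f(W\cup A)-f(W)\le\sum_{j\in A}f(j\mid W).
\]
Since $x$ is a fractional cover,
\[
f(U)-f(W\cup A)\le x(U)-x(W\cup A)=\sum_{j\notin W\cup A}x_j .
\]
Add the two inequalities.
\end{proof}

At step $r$ every marginal value is at most $\Delta_r$. Hence, for every seed and every fractional cover $x$,
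\begin{equation}\label{rec}
R_r\le\sum_{j\notin W_0}\min(x_j,\Delta_r)\qquad(1\le r\le l).
\end{equation}
The loss permitted by (\ref{rec}) will be measured by the following universal coefficients.

\begin{definition}
Let $g(1)=0$ and $g(k)=k(k-1)\ln\frac{k}{k-1}$ for $k\ge2$. For a sequence $x_1\ge\cdots\ge x_n\ge0$, extended by zeros, let
\[
L(x)=\sum_{k\ge1}(x_k-x_{k+1})\,g(k).
\]
\end{definition}

For $k\ge2$ we have $\frac1k\le\ln\frac{k}{k-1}\le\frac12(\frac1k+\frac1{k-1})$. Together with $g(2)=2\ln2$ and $\ln 3>1$ this gives, for all $k\ge1$,
\begin{equation}\label{gb}
k-1\le g(k)\le k-\tfrac12,\qquad g(k)\le2(k-1),\qquad g(k)\le k\ln k .
\end{equation}
Thus the maximum in (\ref{rho}) is attained, $\rho_0=2$, and $\rho_q$ decreases strictly to $1$.

A probability vector $p_1\ge p_2\ge\cdots$ is a mixture of the uniform distributions on the sets $[k]$, with weights $k(p_k-p_{k+1})$. By concavity of entropy,
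\begin{equation}\label{mix}
\sum_k(p_k-p_{k+1})\,k=1,\qquad \sum_k(p_k-p_{k+1})\,k\ln k\le\sum_j\eta(p_j).
\end{equation}
Because $L$ is linear on sorted vectors, (\ref{mix}) will reduce each of our worst-case questions to uniform distributions.

\section{Main result.}

\begin{theorem}\label{main}
Let $y$ be the output of GREEDY on an instance of MESSC. Let $x$ be any fractional cover, and let $p$ be the vector $x/N$ sorted in nonincreasing order. Then
\begin{equation}\label{new}
\Ent(y)\le\Ent(x)+L(p).
\end{equation}
In particular $\Ent(y)\le\OPT+1-\frac12e^{-\OPT}$ and $\Ent(y)\le2\cdot\OPT$.
\end{theorem}

Every cover has entropy at most $\ln N$, and the right side of (\ref{old}) is a convex combination of $\OPT+1$ and $\ln N$. So Theorem~\ref{main} implies (\ref{old}) on every instance. Section~\ref{lower} shows that none of the coefficients $g(k)$, $k\ge2$, can be reduced.

The theorem follows from a statement about sequences of numbers.

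\begin{proposition}\label{numeric}
Let $x_1\ge\cdots\ge x_n\ge0$ and $\Delta_1,\ldots,\Delta_l>0$ have the same sum $M>0$. Put $\Phi(t)=\sum_j\min(x_j,t)$ and $R_r=\Delta_r+\cdots+\Delta_l$. If $R_r\le\Phi(\Delta_r)$ for all $r$, then
\[
\sum_r\eta(\Delta_r)\le\sum_j\eta(x_j)+L(x).
\]
\end{proposition}

\noindent{\bf Proof.}
Let $\nu(t)=|\{j:x_j>t\}|$. On $[0,x_1]$ the function $\Phi$ is concave and piecewise linear, with slope $\nu(t)\ge1$. Its inverse $\tau:[0,M]\to[0,x_1]$ is therefore increasing, convex and piecewise linear, with slopes in $(0,1]$. The hypothesis implies
\begin{equation}\label{tau}
\tau(R_r)\le\Delta_r .
\end{equation}
Define, for $v\in[0,1]$ and for almost all $R\in(0,M)$,
\[
\gamma(v)=-\int_0^1\ln(1-vz)\,dz,\qquad C(R)=-\ln\tau(R)-\gamma(\tau'(R)).
\]
We first show that the integral of $C$ is the desired bound. We then show that each step is paid for by its own part of this integral.

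\begin{claim}\label{total}
$\int_0^MC(R)\,dR=\sum_j\eta(x_j)+L(x)$.
\end{claim}
\begin{proof}
Integration gives $\gamma(v)=1+\frac{1-v}{v}\ln(1-v)$ for $0<v<1$, and $\gamma(1)=1$. Hence $k\gamma(1/k)=k-g(k)$ for every integer $k\ge1$. Substituting $R=\Phi(t)$,
\[
\int_0^MC(R)\,dR=\int_0^{x_1}\nu(t)(-\ln t-1)\,dt+\int_0^{x_1}g(\nu(t))\,dt .
\]
Since $\eta'(t)=-\ln t-1$, the first integral is $\sum_j\eta(x_j)$. Since $\nu=k$ on $[x_{k+1},x_k)$, the second is $L(x)$.
\end{proof}

\begin{claim}\label{convex}
Let $\sigma$ be a convex piecewise linear function on $[0,1]$, with $\sigma(0)=1$ and slopes in $[-1,0]$. Then
\[
I(\sigma):=\int_0^1\big[\ln\sigma(u)+\gamma(-\sigma'(u))\big]\,du\le0 .
\]
\end{claim}
\begin{proof}
We have $\sigma(u)\ge1-u$, so the integral is finite. We use induction on the number of linear pieces. If there is one piece, then $I(\sigma)=0$ by the definition of $\gamma$.

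Otherwise let the last piece be $[1-b,1]$, with slope $-v$, and let $s=\sigma(1-b)$. Note that $s\ge b$. This piece contributes
\[
b\int_0^1\ln\frac{s-vbz}{1-vz}\,dz=b\int_0^1\ln\Big(b+\frac{s-b}{1-vz}\Big)dz
\]
to $I(\sigma)$. For fixed $s$ and $b$ this is nondecreasing in $v$. By convexity the preceding piece has slope $-v'$ with $v\le v'\le1$. Prolonging that piece up to $u=1$ therefore does not decrease $I$. The resulting function satisfies the hypotheses and has fewer pieces.
\end{proof}

\begin{claim}\label{step}
For every $r$ we have $\eta(\Delta_r)\le\int_{R_{r+1}}^{R_r}C(R)\,dR$.
\end{claim}
\begin{proof}
The function
\[
\sigma(u)=1-\frac{\tau(R_r)-\tau(R_r-u\Delta_r)}{\Delta_r}
\]
satisfies the hypotheses of Claim~\ref{convex}, and $-\sigma'(u)=\tau'(R_r-u\Delta_r)$. By (\ref{tau}) we have $\tau(R_r-u\Delta_r)\le\Delta_r\,\sigma(u)$. Therefore
\[
\int_{R_{r+1}}^{R_r}C(R)\,dR=\Delta_r\int_0^1C(R_r-u\Delta_r)\,du\ge\Delta_r\big(-\ln\Delta_r-I(\sigma)\big)\ge\eta(\Delta_r).\qedhere
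\]
\end{proof}

Summing Claim~\ref{step} over $r$ and applying Claim~\ref{total} proves the proposition. \qed

\begin{proof}[Proof of Theorem~\ref{main}]
Scale so that $N=1$. By (\ref{rec}) with $W_0=\emptyset$, Proposition~\ref{numeric} applies to $p$ and gives (\ref{new}). Now let $x$ be optimal. From (\ref{gb}) and (\ref{mix}),
\begin{equation}\label{Lb}
L(p)\le1-\tfrac12p_1,\qquad L(p)\le2(1-p_1),\qquad L(p)\le\OPT .
\end{equation}
Finally $\OPT\ge\ln(1/p_1)$, so $p_1\ge e^{-\OPT}$.
\end{proof}

\section{Seeding and extension of the main result.}

A correct seed removes the largest coordinates of the optimum from the error term in (\ref{new}). These coordinates still count towards $\OPT$, so the ratio improves.

\begin{proposition}\label{seeded}
Let $0\le q\le m$. For some seed of length $q$, the output $y$ of the seeded algorithm satisfies $\Ent(y)\le\rho_q\cdot\OPT$. Hence trying all seeds achieves ratio $\rho_q$ with $O(m^{q+2})$ queries.
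\end{proposition}
\begin{proof}
Scale so that $N=1$. Let $p$ be an optimal cover, numbered so that $p_1\ge\cdots\ge p_m$, and use the seed $(1,\ldots,q)$. By Lemma~\ref{sort}, $y_j=p_j$ for $j\le q$. If the remaining coordinates of $p$ vanish, then $y=p$. Otherwise they have the same positive sum as the increments. By (\ref{rec}), Proposition~\ref{numeric} applies to $(p_{q+1},\ldots,p_m)$. Thus
\begin{align*}
\Ent(y)-\OPT&\le\sum_{k\ge1}(p_{q+k}-p_{q+k+1})\,g(k)\\
&\le(\rho_q-1)\sum_{k\ge1}(p_{q+k}-p_{q+k+1})(q+k)\ln(q+k)\\
&\le(\rho_q-1)\,\OPT,
\end{align*}
by (\ref{rho}) and (\ref{mix}).
\end{proof}

If $m<q$ we try all orderings instead, which is exact by Lemma~\ref{sort}. A factor of $m$ can be saved by abandoning most runs early, and the resulting algorithm is optimal.

\begin{theorem}\label{stairs}
Let $q\ge1$ be an integer.
\begin{enumerate}
\item[(a)] For every $\rho>\rho_q$, some deterministic algorithm for MESSC has ratio $\rho$ and makes $O(m^{q+1})$ queries.
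\item[(b)] For every $\rho<\rho_{q-1}$, every algorithm with ratio $\rho$, even a randomized one, makes $\Omega(m^{q+1})$ queries.
\end{enumerate}
\end{theorem}

Part (b) is proved in Section~\ref{lower}.

\medskip\noindent{\bf Proof of (a).}
Scale so that $N=1$. Let $\theta\in(0,1/4]$ be a constant, to be chosen below. Split the entropy as $\Ent=E+F$, where
\[
E(y)=\sum_jy_j\ln\frac1{\max(y_j,\theta)},\qquad F(y)=\sum_{j:\,0<y_j\le\theta}y_j\ln\frac{\theta}{y_j}.
\]
The increments of a run are nonincreasing. So $E(y)$ is known as soon as the run ends or an increment is at most $\theta$, since each remaining unit of mass then contributes $\ln(1/\theta)$. This takes at most $1/\theta+1$ steps of the while loop.

The algorithm computes $E$ in this way for every seed of length $q$. It completes only one run, for a seed minimizing $E$; call its output $y$. It also runs GREEDY with the empty seed, and returns the better of the two covers. The number of queries is $O(m^{q+1}/\theta+m^2)=O(m^{q+1})$.

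Let $z$ be the cover that the seed of Proposition~\ref{seeded} would have produced.

\begin{claim}\label{early}
$\Ent(y)\le\big(1+\frac1{\ln(1/\theta)}\big)\Ent(z)+(q+1)\theta$.
\end{claim}
\begin{proof}
Consider the run that produces $y$, and fix $t>0$. Apply (\ref{rec}), with the cover $z$, to the first increment that is at most $t$, if there is one. This gives
\[
\sum_{r:\,\Delta_r\le t}\Delta_r\le\sum_j\min(z_j,t).
\]
Integrate against $dt/t$ over $(0,\theta]$. The left side becomes the contribution of the increments to $F(y)$. The right side becomes $F(z)+\sum_j\min(z_j,\theta)$. Each seed element contributes at most $\theta$ to $F(y)$, and $E(y)\le E(z)$. Hence
\[
\Ent(y)\le\Ent(z)+q\theta+\sum_j\min(z_j,\theta).
\]
If $z_j\le1/2$ then $\min(z_j,\theta)\ln(1/\theta)\le\eta(z_j)$. This is clear for $z_j\le\theta$. For $\theta<z_j\le1/2$ it follows from the concavity of $\eta$, because $\eta(\theta)\le\eta(1/4)=\eta(1/2)$. At most one coordinate exceeds $1/2$, and it contributes $\theta$ to the sum.
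\end{proof}

It remains to absorb the additive term. Let $p_1$ be the largest coordinate of an optimal cover, and put $\mu=1-p_1$ and $\mu_0=e^{-2/(\rho-1)}$.

\noindent{\bf Case 1: $\mu\le\mu_0$.} The other coordinates are each at most $\mu_0$, so $\OPT\ge\mu\ln(1/\mu_0)$. By (\ref{new}) and (\ref{Lb}), the error of the unseeded run is at most $2\mu\le(\rho-1)\OPT$.

\noindent{\bf Case 2: $\mu>\mu_0$.} Now $\OPT\ge\ln(1/p_1)\ge\mu>\mu_0$. By Claim~\ref{early},
\[
\frac{\Ent(y)}{\OPT}\le\Big(1+\frac1{\ln(1/\theta)}\Big)\rho_q+\frac{(q+1)\theta}{\mu_0}.
\]
This is at most $\rho$ once $\theta$ is small enough in terms of $q$ and $\rho$. \qed

\begin{corollary}\label{ptas}
MESSC has a polynomial time approximation scheme. For $0<\epsilon<1$ let $d=\lfloor\epsilon e^{1/\epsilon-1}+\frac12\rfloor$. Then ratio $1+\epsilon$ can be achieved with $O(m^{d+1})$ queries, and it requires $\Omega(m^{d})$ queries.
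\end{corollary}
\begin{proof}
The function $h(t)=t-\epsilon t\ln t$ attains its maximum $\kappa=\epsilon e^{1/\epsilon-1}$ at $t^*=e^{1/\epsilon-1}>1$. We have $d-\frac12\le\kappa<d+\frac12$, and $d\ge1$ because $\kappa\ge h(1)=1$.

For $k\ge2$ and $K=d+k$, (\ref{gb}) gives $g(k)\le K-d-\frac12<K-h(K)=\epsilon K\ln K$. So $\rho_d<1+\epsilon$, and Theorem~\ref{stairs}(a) gives the upper bound.

For the lower bound, the case $d=1$ follows from Theorem~\ref{stairs}(b) with $q=1$. Let $d\ge2$ and $K=\lceil t^*\rceil$. Since $|h''|<1$ on $[1,\infty)$, we have $K\ge h(K)>\kappa-\frac12\ge d-1$. So $k=K-d+2$ is at least $2$, and $g(k)\ge K-d+1>K-h(K)=\epsilon K\ln K$. Thus $\rho_{d-2}>1+\epsilon$, and Theorem~\ref{stairs}(b) applies with $q=d-1$.

Finally we check the running time, for the algorithm of Proposition~\ref{seeded} with $q=d$. The only issue is the comparison of entropies. A cover has entropy $0$ if it has a single nonzero coordinate, and entropy at least $\ln\frac N{N-1}\ge1/N$ otherwise. It is therefore enough to evaluate entropies within $(1+\epsilon-\rho_d)/(2N)$, which takes time polynomial in $m$ and $\log N$.
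\end{proof}

\section{Optimality of the bounds.}\label{lower}

As in \cite{nw}, we hide a small set inside a function whose value otherwise depends only on cardinality. We truncate the function so that large queries reveal nothing.

Fix integers $q\ge0$ and $k\ge2$. Put $K=q+k$ and $\omega=1-1/k$. For integers $s\ge0$ let
\[
\varphi(s)=\begin{cases}K-s&\text{if }s\le q,\\ k\,\omega^{s-q}&\text{if }s\ge q.\end{cases}
\]
The successive decrements of $\varphi$ are $q$ ones, followed by $1,\omega,\omega^2,\ldots$. So $\varphi$ is decreasing and convex. For integers $0\le a\le K$ and $b\ge0$ let
\[
\psi(a,b)=\begin{cases}\varphi(a+b)&\text{if }a\le q+1,\\ (K-a)\,\omega^b&\text{if }a\ge q.\end{cases}
\]
The two formulas agree for $a=q$ and for $a=q+1$. Choose an integer $T>K$ with $\delta:=\varphi(T)<1/2$, and let $m\ge T+K$. For $A\subseteq U$ with $|A|=K$ define
\begin{align*}
f_A(S)&=K-\max\{\psi(|S\cap A|,|S\setminus A|),\ \delta\},\\
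f_0(S)&=K-\max\{\varphi(|S|),\ \delta\}.
\end{align*}

\begin{lemma}\label{hard}
The functions $f_A$ and $f_0$ are polymatroidal, and their values are multiples of $k^{-T}$. They agree on every $S$ with $|S\cap A|\le q+1$ or $|S|\ge T$.
\end{lemma}
\begin{proof}
Each formula for $\psi$ is nonincreasing in both variables. Each has nonnegative second differences in $a$, in $b$, and in the mixed direction. Such a difference involves at most three consecutive values of $a$, which are either all at most $q+1$ or all at least $q$. So $\psi$ itself has these properties. They say that $S\mapsto K-\psi(|S\cap A|,|S\setminus A|)$ is monotone and submodular. Taking the minimum with the constant $K-\delta$ preserves this, and $f_A(\emptyset)=0$. The function $f_0$ is a nondecreasing concave function of $|S|$ that vanishes at $0$.

Agreement for $|S\cap A|\le q+1$ holds by definition. For $a\ge q$, Bernoulli's inequality gives $K-a\le k\omega^{a-q}$, so $\psi(a,b)\le\varphi(a+b)$ everywhere. Hence both functions equal $K-\delta$ when $|S|\ge T$. It follows that all values involve only powers $\omega^i$ with $i\le T$, with integer coefficients.
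\end{proof}

After multiplication by $k^T$ these are instances of MESSC, of rank $N=k^T(K-\delta)$ independent of $m$. We continue to describe vectors in the unscaled units.

For $S\subseteq A$ we have $f_A(S)=\min(|S|,K-\delta)$. So $f_A$ has the cover $(1,\ldots,1,1-\delta)$ supported on $A$, and
\begin{equation}\label{yes}
\OPT(f_A)\le\ln K .
\end{equation}
The nonzero coordinates of every permutation vector of $f_0$ are the first $T$ decrements of $\varphi$. By Lemma~\ref{sort} their entropy is $\OPT(f_0)$. Consequently
\begin{equation}\label{no}
\lim_{T\to\infty}\OPT(f_0)=\ln K+\frac1K\sum_{i\ge0}i\,\omega^i\ln\frac1\omega=\ln K+\frac{g(k)}K .
\end{equation}

\begin{proposition}\label{queries}
Let $c<g(k)/K$. Suppose that, on every instance with $\OPT\le\ln K$, a randomized algorithm returns a cover of entropy at most $\ln K+c$ with probability at least $2/3$. Then it makes $\Omega(m^{q+2})$ queries.
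\end{proposition}
\begin{proof}
By (\ref{no}) we can fix $T$ with $\OPT(f_0)>\ln K+c$. Suppose the algorithm makes at most $Q$ queries. Fix its random bits, run it on $f_0$, and call the output $x$. Then choose $A$ uniformly at random.

By Lemma~\ref{hard}, a query $S$ distinguishes $f_A$ from $f_0$ only if $|S|<T$ and $|S\cap A|\ge q+2$. For fixed $S$ this has probability at most $\binom T{q+2}(K/m)^{q+2}$. If no query of the run distinguishes them, the algorithm also returns $x$ on $f_A$.

We may assume that $k^Tx$ is a nonnegative integer vector of sum $N$, since otherwise $x$ is not a cover of any $f_A$. Its support then meets $A$ with probability at most $NK/m$. Suppose the support misses $A$ and $x$ is a cover of $f_A$. For every $S$,
\[
x(S)=x(S\setminus A)\le f_A(S\setminus A)=f_0(S\setminus A)\le f_0(S).
\]
So $x$ is a cover of $f_0$, and its entropy exceeds $\ln K+c$. Averaging over the random bits and using (\ref{yes}), we obtain
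\[
\frac23\le Q\binom T{q+2}\Big(\frac Km\Big)^{q+2}+\frac{NK}m .
\]
Since $T$, $K$ and $N$ are constants, $Q=\Omega(m^{q+2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{stairs}(b)]
Use the construction with $q-1$ in place of $q$, and with $k$ attaining the maximum in the definition of $\rho_{q-1}$. Then $c=(\rho-1)\ln K$ is less than $g(k)/K$, and Proposition~\ref{queries} applies.
\end{proof}

\begin{corollary}
For every $c<1$, no algorithm for MESSC with additive error $c$ makes a number of queries polynomial in $m$ and $\log N$.
\end{corollary}
\begin{proof}
For each $q$ we have $g(k)/(q+k)\to1$ as $k\to\infty$. So Proposition~\ref{queries} applies with every $q$, on instances of constant rank.
\end{proof}

The same instances show that Theorem~\ref{main} is tight. On $f_A$, as long as $W$ is disjoint from $A$, all elements outside $W$ have the same marginal value. So GREEDY may avoid $A$ altogether, and then its output has entropy $\OPT(f_0)$. Take $q=0$ and let $T\to\infty$. The cover supported on $A$ tends to the uniform distribution on $k$ points, and by (\ref{no}) both sides of (\ref{new}) tend to $\ln k+g(k)/k$. For $k=2$ the ratio tends to $2$.

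They also show that the one-nat bound cannot be obtained from (\ref{old}) by proving $\alpha=1$.

\begin{observation}
The coefficient $\alpha$ of \cite{bi} is unbounded.
\end{observation}
\begin{proof}
Put $a_r^j=f(j\mid W_{r-1})-f(j\mid W_r)$. The definition of $\alpha$ requires an optimal cover $x$ and numbers $0\le Z_r^j\le a_r^j$ with $\sum_rZ_r^j=x_j$ and $\sum_jZ_r^j\le\alpha\Delta_r$.

Take $f_A$ with $k=2$, and a run of GREEDY that avoids $A$. No coordinate of a cover exceeds $1$. By strict concavity, the nonzero coordinates of an optimal cover are therefore $1,\ldots,1,1-\delta$. Every $K$-element set other than $A$ has value $K-\frac12<K-\delta$, so the support is $A$. Thus $q+1$ elements $j\in A$ satisfy $x_j=1=\sum_ra_r^j$, which forces $Z_r^j=a_r^j$ for them. At step $r=q+1$ we have $a_r^j=\frac12$ and $\Delta_r=1$. Hence $\alpha\ge(q+1)/2$.
\end{proof}

\section{Applications: Minimum Entropy Set Cover, Orientation and Spanning Tree.}

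In Minimum Entropy Set Cover (MESC) each element of a finite universe is assigned to one of the given sets $P_1,\ldots,P_m$ that contains it. The objective is the entropy of the class sizes. Every assignment gives a cover of $f(S)=|\bigcup_{i\in S}P_i|$. Conversely, a permutation vector is realized by assigning each element to the first set containing it. Minimum Entropy Orientation (MEO) \cite{orient} is the case in which each element lies in exactly two sets.

\begin{definition}{\bf [MIN-ENTROPY SPANNING TREE] (MEST) \cite{bi}:}
\begin{enumerate}
\item {[GIVEN:]} A connected graph with at least two vertices.
\item {[SOLUTIONS:]} A spanning tree, with each edge charged to one of its endpoints.
\item {[OBJECTIVE:]} Minimize the entropy of the normalized vector of charges.
\end{enumerate}
\end{definition}

Here $f(S)$ is the rank, in the cycle matroid, of the set of edges meeting $S$. This function is polymatroidal \cite{bi}, and every solution gives a cover. A permutation vector is realized by processing the vertices in order. At each vertex we extend the current forest to a maximal forest among the edges meeting the processed vertices. The new edges meet the current vertex, and are charged to it.

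Our algorithms return permutation vectors, and by Lemma~\ref{sort} the optimum is attained at one. Hence:

\begin{corollary}
For each of MESC, MEO and MEST, GREEDY satisfies the bounds of Theorem~\ref{main}, and there is a polynomial time approximation scheme.
\end{corollary}

Whether the additive error of one nat is optimal for MEST was left open in \cite{bi}. The next theorem shows that it is. It also shows that the doubly exponential dependence on $1/\epsilon$ persists for explicitly given instances.

\begin{theorem}\label{np}
(a) For every $c<1$ it is NP-hard to approximate MEST with additive error $c$.

(b) Under the Exponential Time Hypothesis, neither MESC nor MEST has an algorithm that, given $\epsilon$ and an instance of size $s$, achieves ratio $1+\epsilon$ in time $s^{\exp(o(1/\epsilon))}$.
\end{theorem}

The proof is in the Appendix.

\section{Application to Cooperative Games}

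The fractional covers of a real-valued polymatroidal function $f$ form the core of the concave cost game defined by $f$. Normalize so that $f(U)=1$, and fix a baseline distribution $\pi$ with positive entries. The R\'enyi divergence of order $\lambda>0$, $\lambda\ne1$, is
\[
D_\lambda(p\|\pi)=\frac1{\lambda-1}\ln\sum_jp_j^\lambda\pi_j^{1-\lambda},
\]
and $D_1(p\|\pi)=\sum_jp_j\ln(p_j/\pi_j)$. The \emph{worst-case fairness} of \cite{bi,fair} is the largest divergence of a core allocation from $\pi$.

For uniform $\pi$, the error of the greedy algorithm is bounded in \cite{fair} by $\frac{\ln\lambda}{\lambda-1}$ plus a term involving a covering coefficient. The reduction given there for other baselines adds $\ln(\max_j\pi_j/\min_j\pi_j)$. Lemma~\ref{residual} lets us remove both extra terms. What remains is the constant known for set cover with uniform baseline \cite{cd}.

\begin{proposition}
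Modify GREEDY to pick an element maximizing $f(i\mid W)/\pi_i$, and let $y$ be its output. For every $p$ in the core and every $\lambda>0$,
\[
D_\lambda(y\|\pi)\ge D_\lambda(p\|\pi)-\frac{\ln\lambda}{\lambda-1},
\]
where the fraction is read as $1$ when $\lambda=1$.
\end{proposition}
\begin{proof}
Let $Y=y_J/\pi_J$ with $J$ drawn from $y$, and $X=p_I/\pi_I$ with $I$ drawn from $p$. Let $\xi$ be uniform on $(0,1)$ and independent of $X$.

Fix $t>0$ with $\Pr[Y\le t]>0$, and let $r$ be the first step with $\Delta_r\le t\pi_{i_r}$. Then $f(j\mid W_{r-1})\le t\pi_j$ for all $j$. Lemma~\ref{residual}, whose proof does not use integrality, gives
\[
\Pr[Y\le t]\le R_r\le\sum_j\min(p_j,t\pi_j)=\Pr[\xi X\le t].
\]
So $Y$ stochastically dominates $\xi X$. For $\lambda\ne1$ the functional $Z\mapsto\frac1{\lambda-1}\ln\mathbb E[Z^{\lambda-1}]$ is monotone under stochastic domination. Its value at $Y$ is $D_\lambda(y\|\pi)$. Since $\mathbb E[\xi^{\lambda-1}]=1/\lambda$, its value at $\xi X$ is the claimed lower bound. For $\lambda=1$ use $\mathbb E[\ln Z]$ instead, with $\mathbb E[\ln\xi]=-1$.
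\end{proof}

\section{Conclusions}

Theorem~\ref{stairs} gives the query complexity of MESSC, up to a constant factor, for every ratio in $(1,2)$ other than the thresholds themselves. At $\rho=\rho_q$, $q\ge1$, we know only that it lies between $\Omega(m^{q+1})$ and $O(m^{q+2})$.

For explicit instances of MESC and MEST, Theorem~\ref{np}(b) shows that the exponent must grow exponentially in $1/\epsilon$, but it does not determine the rate. Our lower bounds do not cover MEO, which may admit a much faster scheme.

\section*{Appendix: Proof of Theorem~\ref{np}}

We use the following theorem of Cardinal, Fiorini and Joret \cite{cfj}: \emph{for every $c<1$ it is NP-hard to approximate MESC with additive error $c$ nats.}

\medskip\noindent{\bf (a)} Take an instance of MESC with sets $P_1,\ldots,P_m$, a universe of size $n$, and optimum $\OPT$. Let $B\ge6m$ be an integer. Build a graph $G$ from a path $v_1,\ldots,v_m$ and $B$ \emph{copies} of each element. Join each copy of an element $e$ to every $v_i$ with $e\in P_i$. A spanning tree of $G$ has $N'=Bn+m-1$ edges.

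Call a solution \emph{tidy} if no copy that is a leaf of the tree carries a charge. Moving such a charge to the neighbor of the leaf merges two classes. So every solution can be made tidy without increasing its entropy.

\begin{claim}\label{transfer}
Let $x$ be the charge vector of a tidy solution. Assign each copy to one of its neighbors in the tree, and let $w_i$ be the number of copies assigned to $v_i$. Then the entropies of $x/N'$ and $w/(Bn)$ differ by at most $\zeta=2m\sqrt{3m/B}$.
\end{claim}
\begin{proof}
The copies are pairwise nonadjacent, so their tree degrees sum to at most $N'$. Hence at most $m-1$ copies are not leaves. All but at most $2(m-1)$ tree edges are therefore incident with leaf copies, and $x$ and $w$ count these edges in the same way.

Extend $w$ by zero on the copies. Both vectors vanish outside a common set of at most $2m$ vertices, and they differ by at most $2m$ in each coordinate. After normalization each coordinate differs by at most $(2m+m-1)/N'\le3m/B\le1/2$. Now use the standard estimate $|\eta(a)-\eta(b)|\le\eta(|a-b|)\le\sqrt{|a-b|}$, valid for $a,b\in[0,1]$ with $|a-b|\le1/2$.
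\end{proof}

Attach each copy to the path as an optimal set cover assigns its element, and charge these edges to the path. Charge the edges of the path arbitrarily. By Claim~\ref{transfer}, the optimum of $G$ is at most $\OPT+\zeta$.

Now suppose we have a solution for $G$ with additive error $c$. Make it tidy and form $w$. Then $w/B$ is a fractional cover of the set cover instance, of entropy at most $\OPT+c+2\zeta$. Lemma~\ref{sort} turns it, in polynomial time, into an assignment of no larger entropy. For fixed $c<1$ we can choose $B=O(m^3)$ so that $c+2\zeta\le(1+c)/2<1$. This proves (a).

\medskip\noindent{\bf (b)} An instance of size $s$ has $\OPT\le\ln s$. With $\epsilon=1/(2\ln s)$, the assumed algorithm has additive error $1/2$ and runs in time $2^{s^{o(1)}}$. Additive error $1/2$ is NP-hard for both problems. So 3-SAT on $n$ variables could be solved in time $2^{n^{o(1)}}$, contrary to the hypothesis. \qed

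\end{document}
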